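# Finite convergence of decision rule approximations for multi-stage robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decision rule approximations of convex multi-stage robust optimization problems are known to converge as the number of basis functions tends to infinity. We show that for a broad class of nonlinear problems they are generically *exact* after finitely many basis functions. The result holds for any number of stages and any basis that is dense in $C^2$, such as polynomials, logistic sigmoids or Gaussians. We assume strict feasibility, bounded decisions, and a product of convex uncertainty sets with regular corners. The objective and constraint functions must be $C^2$ and, up to a deterministic linear term, positively curved in a fixed linear image of the decisions. "Generically" means for almost every perturbation of these functions by polynomials of a fixed degree in the uncertain parameters that preserves strict feasibility. For polynomial data, a small random perturbation of size $\sigma$ makes polynomial rules of degree $d$ exact except with probability $O(\sigma^{-1}d^{-\alpha})$, where the constants depend on the instance. For generic problems and sampling densities bounded above and below, we also find the exact convergence rate of constraint sampling. Its exponent does not depend on the basis. Examples show that exactness can fail on an open set of perturbations without the curvature or the corner condition.

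**Keywords** multi-stage robust optimization, decision rules, finite convergence, genericity, scenario approximation.

## 1 Introduction

In a multi-stage robust optimization problem, each decision is a function of the uncertain parameters observed so far. A standard way to optimize over such functions, introduced to robust optimization by Ben-Tal et al. [2004], is to restrict them to the span of finitely many basis functions. The central question about this *decision rule approximation* is how much it loses.

Vayanos et al. [2010] gave an asymptotic answer for general convex problems. They proved that the loss tends to zero for any basis that is dense in the continuous functions, and that the restricted problem can be solved by constraint sampling. Their guarantee involves two limits, one in the sample size and one in the basis size. Yet in one of their inventory experiments the loss vanished at degree three. Bertsimas et al. [2011] likewise report very small gaps for polynomial rules of low degree.

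The known exactness results rest on special structure. Affine rules are optimal for two-stage linear problems over a simplex (Bertsimas and Goyal [2012]), for certain one-dimensional systems (Bertsimas et al. [2010]), and under lattice and supermodularity conditions (Iancu et al. [2013]). For linear problems over a box, multi-affine interpolation of the vertex decisions is optimal. Zhen et al. [2018] describe optimal rules of linear fixed recourse problems through Fourier–Motzkin elimination. Beyond such structured classes, the guarantees we know of are asymptotic or approximate, including recent ones for partition-based rules (Rezaei et al. [2026]). This seems natural, since the dynamic programming policy of a nonlinear problem is typically nonsmooth and has no reason to lie in a prescribed space.

The goal of this paper is to show that exactness is nevertheless the typical case. A worst-case objective is determined by a finite scenario tree, and elsewhere there is generically room to spare. We prove that a smooth non-anticipative rule fits into this room, and that any nearby rule with the same values and gradients on the tree is also optimal. These are finitely many linear conditions, which a sufficiently rich basis can meet.

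The closest precedent is the theorem of Nie [2014] that Lasserre's hierarchy for static polynomial optimization converges finitely for generic data. There, the task is to certify that a given function is nonnegative. Here we must first construct the function, subject to non-anticipativity, from optimal policies that need not be continuous. Our genericity arguments use a theorem of Drusvyatskiy and Lewis [2011], which rests on Larman [1971], together with Alexandrov's theorem.

Under assumptions (A1)–(A4) and condition (C) below, our main contributions are as follows.

1. For almost every strictly feasible polynomial perturbation of the problem, finitely many basis functions attain the fully adaptive optimum (Theorem 1). Neither the curvature assumption nor the corner assumption can be dropped (Section 6).

2. For polynomial data and polynomial rules, the exceptional small perturbations lie on an algebraic hypersurface. After a random perturbation, the required degree has a polynomially decaying tail (Theorem 2).

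3. For generic perturbations, a fixed sufficiently large basis and a density bounded above and below, the optimal value under $N$ sampled constraints converges to the fully adaptive optimum at the exact rate $N^{-2/(k+s)}$. Here $k$ is the number of uncertain parameters, and $s\le k$ is determined by the worst-case scenarios (Theorem 3).

The required basis size depends on the instance and can be arbitrarily large. We make no claim of polynomial running time.

The paper is organized as follows. Sections 2 and 3 describe the problem and its approximations. Section 4 proves finite convergence, and Section 5 analyzes the required degree and sample size. Section 6 contains the counterexamples.

**Notation** The uncertain parameters are $\xi=(\xi_1,\dots,\xi_T)\in\mathbb R^k$, with $\xi_t\in\Xi_t\subseteq\mathbb R^{k_t}$. Histories are written $\xi^t=(\xi_1,\dots,\xi_t)\in\Xi^t:=\Xi_1\times\dots\times\Xi_t$, and $\Xi:=\Xi^T$. The decisions are $x=(x_0,\dots,x_T)\in\mathbb R^n$, with $x_t\in\mathbb R^{n_t}$ and $x^t=(x_0,\dots,x_t)$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the 1-norm. The positive constants $c$ and $C$ may change from line to line.

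## 2 Problem description

A *rule* consists of a vector $x_0$ and functions $x_t:\Xi^t\to\mathbb R^{n_t}$, $t=1,\dots,T$. We impose no regularity on these functions and denote the set of all rules by $\mathcal N$.

Fix an integer $D\ge 2nT+2$. Let $\mathcal P$ be the finite-dimensional space of tuples $p=(p_0,\dots,p_I)$ of polynomials in $\xi$ of degree at most $D$, with the Euclidean norm and Lebesgue measure of their coefficients. We consider the problems

$$
\begin{aligned}
\theta(p):=\inf_{x\in\mathcal N}\ &\sup_{\xi\in\Xi}\ f_0(x(\xi),\xi)+p_0(\xi)\\
\text{s.t. }\ &f_i(x(\xi),\xi)+p_i(\xi)\le0\quad\forall\xi\in\Xi,\ i=1,\dots,I.
\end{aligned}\tag{$\mathcal R(p)$}
$$

A problem is *strictly feasible* if some rule satisfies its constraints with a uniform positive margin. The following assumptions hold throughout, except in Section 6.

**(A1)** Problem $\mathcal R(0)$ is strictly feasible.

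**(A2)** The set of all $(x,\xi)\in\mathbb R^n\times\Xi$ with $f_i(x,\xi)\le0$ for $i=1,\dots,I$ is bounded.

**(A3)** For $i=0,\dots,I$ we have $f_i(x,\xi)=h_i(A_ix,\xi)+a_i^\top x$, where $h_i$ is $C^2$ and has a positive definite Hessian in its first argument. The matrix $A_i$ may have no rows.

**(A4)** Each $\Xi_t=\{\xi_t: g_{t,j}(\xi_t)\ge0,\ j=1,\dots,J_t\}$ is nonempty, convex and compact. The $g_{t,j}$ are $C^2$, and at every point of $\Xi_t$ the gradients of the binding ones are linearly independent.

**Remark 1 (Scope)** Assumption (A3) covers linear fixed recourse constraints with arbitrary $C^2$ right-hand sides, jointly convex quadratics, and all $C^2$ functions with a positive definite Hessian in $x$. In particular, any $C^2$ function that is convex in $x$ satisfies (A3) after adding $\tau|x|^2$, however small $\tau>0$ is. Assumption (A4) covers boxes, ellipsoids, simple polytopes and their products.

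Let $\mathcal O$ be the set of all $p$ for which $\mathcal R(p)$ is strictly feasible. It is an open convex neighborhood of $0$.

Suppose that $f_i(x,\xi)\le r$ for all $i\ge1$ and some $r>0$, and let $x'$ be a rule with margin $\delta$ in $\mathcal R(0)$. Then $(\delta x+rx'(\xi))/(\delta+r)$ satisfies the inequalities in (A2), which bounds $x$. Hence decisions that are feasible in some scenario are uniformly bounded as $p$ ranges over a bounded set. It follows that the convex function $\theta$ is finite on $\mathcal O$.

## 3 Approximation scheme

We recall the two approximations studied by Vayanos et al. [2010].

### 3.1 Decision rule approximation

For $t\ge1$, let $\mathcal V_t^1\subseteq\mathcal V_t^2\subseteq\cdots$ be finite-dimensional spaces of $C^2$ functions of $\xi^t$. Problem $\mathcal{RB}_d(p)$ is obtained from $\mathcal R(p)$ by requiring each component of $x_t$ to lie in $\mathcal V_t^d$. We then write $x\in\mathcal V^d$. We impose one condition on the basis.

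**(C)** Every $C^2$ function of $\xi^t$ can be approximated by elements of $\bigcup_d\mathcal V_t^d$ uniformly on $\Xi^t$, together with its first and second derivatives.

This is classical for algebraic polynomials, and for trigonometric polynomials whose period cell contains $\Xi^t$ in its interior. It holds for logistic sigmoids by Hornik [1991], and for Gaussian radial functions by convolution and Riemann sums. Rational parameters suffice by continuity. Thus all four families in Vayanos et al. [2010] qualify, provided the logistic sigmoid is used.

### 3.2 Constraint sampling approximation

Let $\mathbb P$ be a distribution with support $\Xi$. Problem $\mathcal{SB}_{d,N}(p)$ is obtained from $\mathcal{RB}_d(p)$ by replacing $\Xi$, in both the objective and the constraints, with $N$ independent samples from $\mathbb P$. We have

$$\inf\mathcal{SB}_{d,N}(p)\le\inf\mathcal{RB}_d(p)\qquad\text{and}\qquad\theta(p)\le\inf\mathcal{RB}_d(p).$$

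In general, the sampled value is neither an upper nor a lower bound on $\theta(p)$.

## 4 Convergence analysis

The main result of this section is Theorem 1. We first find an optimal rule that has slack away from a finite tree. We then construct a smooth optimal rule near the tree, extend it to $\Xi$, and move it into $\mathcal V^d$.

For fixed $p\in\mathcal O$, put $F_0:=f_0+p_0-\theta(p)$ and $F_i:=f_i+p_i$ for $i\ge1$. A rule is optimal if and only if $F_i(x(\xi),\xi)\le0$ for all $i$ and all $\xi\in\Xi$.

### 4.1 Worst-case trees

A finite set $S\subseteq\Xi$ defines a tree. Its *nodes* of depth $t$ are the histories $\ell^t$ of the *leaves* $\ell\in S$, and its root is the empty history. The nodes *below* $\nu$ are $\nu$ itself and its descendants.

**Definition 1 (Worst-case tree)** *A worst-case tree consists of a finite set $S\subseteq\Xi$, a set $\mathcal A\subseteq S\times\{0,\dots,I\}$ in which every leaf occurs, and weights $\lambda_a>0$, $a\in\mathcal A$. We require that every node have at most $n+1$ children, that the weights of the pairs $(\ell,0)$ sum to one, and that*

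$$\sum_{a=(\ell,i)\in\mathcal A}\lambda_aF_i(x(\ell),\ell)\ge0\qquad\forall x\in\mathcal N.\tag{4.1}$$

From now on, $a$ always stands for a pair $(\ell,i)\in\mathcal A$. By (4.1), the linear functional

$$\mu(q):=\sum_a\lambda_aq_i(\ell),\qquad q\in\mathcal P,$$

satisfies $\theta(p+q)\ge\theta(p)+\mu(q)$. Thus $\mu\in\partial\theta(p)$.

**Lemma 1** *For every $p\in\mathcal O$, problem $\mathcal R(p)$ has an optimal rule and a worst-case tree.*

**Proof** See Appendix A. □

**Lemma 2** *For any tree with at most $n+1$ children per node, there are polynomials $L_\ell$, $\ell\in S$, of degree at most $nT$ that sum to one and satisfy $L_\ell(\ell')=0$ for all leaves $\ell'\ne\ell$. Polynomials of degree at most $D$ can take arbitrary values and gradients at the leaves.*

**Proof** For each node of depth $t<T$, choose a linear form in $\xi_{t+1}$ that separates its children. The univariate Lagrange polynomials in this form have degree at most $n$ and sum to one. Let $L_\ell$ be the product of those belonging to the nodes on the path to $\ell$. This proves the first claim.

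The product of $L_\ell^2$ with an affine function has zero value and gradient at the other leaves. Its value and gradient at $\ell$ can be chosen freely. □

For each leaf, define

$$\omega_\ell(\xi):=|\xi-\ell|^2+\sum_{(t,j):\,g_{t,j}(\ell_t)=0}\nabla g_{t,j}(\ell_t)^\top(\xi_t-\ell_t),\qquad\omega:=\min_{\ell\in S}\omega_\ell.$$

The terms of the sum are nonnegative on the convex set $\Xi$. Hence $\omega(\xi)\ge\operatorname{dist}(\xi,S)^2$ on $\Xi$.

**Definition 2 (Sharp rule)** *A rule $x$ is sharp if there is $\kappa>0$ with $F_i(x(\xi),\xi)\le-\kappa\,\omega(\xi)$ for all $\xi\in\Xi$ and $i=0,\dots,I$.*

**Lemma 3** *For almost every $p\in\mathcal O$ and every worst-case tree, there is a sharp rule $\bar x$ with $F_i(\bar x(\ell),\ell)<0$ whenever $\ell\in S$ and $(\ell,i)\notin\mathcal A$.*

**Proof** Let $\theta^*$ be the conjugate of the restriction of $\theta$ to $\mathcal O$. For $p'\in\mathcal O$, we have $\mu\in\partial\theta(p')$ if and only if $p'\in\partial\theta^*(\mu)$. Theorem 3.3 of Drusvyatskiy and Lewis [2011] states that the union of the relative boundaries of all subdifferentials of a convex function is Lebesgue null. We may therefore assume that $p$ lies in the relative interior of $\partial\theta^*(\mu)$.

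Define $q\in\mathcal P$ by

$$q_i:=\sum_{\ell\in S}L_\ell^2\,\bigl(\omega_\ell+\mathbb 1[(\ell,i)\notin\mathcal A]\bigr).$$

Then $\mu(q)=0$, and $q_i(\ell)=1$ for $(\ell,i)\notin\mathcal A$. Since $\sum_\ell L_\ell^2\ge1/|S|$, we also have $q_i\ge\omega/|S|\ge0$ on $\Xi$.

Thus $\mathcal R(p-q)$ relaxes $\mathcal R(p)$, and

$$\theta(p)\ge\theta(p-q)\ge\theta(p)-\mu(q)=\theta(p).$$

It follows that $p-q\in\partial\theta^*(\mu)$. As $p$ is a relative interior point of this set, the set also contains $p+\kappa q\in\mathcal O$ for some $\kappa>0$. Hence $\theta(p+\kappa q)=\theta(p)+\kappa\mu(q)=\theta(p)$. Any optimal rule of $\mathcal R(p+\kappa q)$ has the required properties. □

### 4.2 A smooth rule near the tree

Fix $p$, a worst-case tree and $\bar x$ as in Lemma 3. The rule $\bar x$ may be discontinuous, even at the nodes.

Let $\nu$ be a node of depth $t\ge1$. By (A4), there are $C^2$ coordinates $(u_\nu,v_\nu)$ centered at the last block of $\nu$ in which $\Xi_t$ is locally given by $v_\nu\ge0$. The components of $v_\nu$ are the binding functions $g_{t,j}$. We call $\nu$ *movable* if $u_\nu$ has positive dimension.

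Collect the coordinates of all nodes in $w=(u,v)$. A small $w$ describes a displaced tree of the same shape, with leaves $\ell(w)$. Let $y=(y_\nu)$ assign a change of decision to each node, including the root. The subscript $[\ell]$ selects the components on the path to $\ell$. Define

$$\phi_a(y,w):=F_i\bigl(\bar x(\ell)+y_{[\ell]},\,\ell(w)\bigr).$$

By (4.1) and the optimality of $\bar x$, we have $\phi_a(0,0)=0$. Let $G$, $U$ and $V$ be the Jacobians of $(\phi_a)_{a\in\mathcal A}$ at the origin with respect to $y$, $u$ and $v$. Inequality (4.1) also gives $\lambda^\top G=0$.

Write $A_ay:=A_iy_{[\ell]}$. By (A3),

$$\phi_a(y,w)=(Gy+Uu+Vv)_a+\rho_a(A_ay,w),\tag{4.2}$$

where $\rho_a$ is $C^2$, has zero value and gradient at the origin, and has a positive definite Hessian in its first argument. Taylor's theorem and Young's inequality yield, for bounded $y$ and small $w$,

$$\rho_a(A_ay,w)\ge c|A_ay|^2-C|w|^2.\tag{4.3}$$

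The sum in the definition of $\omega_\ell(\ell(w))$ equals $|v_{[\ell]}|_1+O(|w_{[\ell]}|^2)$. Hence, for small $w$ with $v\ge0$,

$$c\bigl(|u_{[\ell]}|^2+|v_{[\ell]}|_1\bigr)\le\omega(\ell(w))\le C\bigl(|u_{[\ell]}|^2+|v_{[\ell]}|_1\bigr).\tag{4.4}$$

Let $\bar y(w)$ be the difference between the decisions of $\bar x$ on the displaced tree and on the original tree. It is bounded. If $w$ is supported below $\nu$, then so is $\bar y(w)$, by non-anticipativity. After decreasing $\kappa$, sharpness gives

$$\phi_a(\bar y(w),w)\le-\kappa\bigl(|u_{[\ell]}|^2+|v_{[\ell]}|_1\bigr).\tag{4.5}$$

For a non-root node $\nu$, let $\mathcal A_\nu$ be the set of pairs whose leaf is below $\nu$. We regard $\mathbb R^{\mathcal A_\nu}$ as a subspace of $\mathbb R^{\mathcal A}$ and put

$$R_\nu:=\{Gy:\ y\text{ is supported below }\nu\}\subseteq\mathbb R^{\mathcal A_\nu}.$$

Let $\Lambda_\nu$ be the orthogonal complement of $R_\nu$ in $\mathbb R^{\mathcal A_\nu}$. It contains the restriction $\lambda^\nu$ of $\lambda$ to $\mathcal A_\nu$.

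**Lemma 4** *Let $\nu$ be a non-root node.*

*(a) If $\delta\in\Lambda_\nu$ and $u$ is supported at $\nu$, then $\delta^\top Uu=0$. In particular, $\lambda^\top U=0$.*

*(b) For each coordinate vector $e$ of $v_\nu$, there is $y^e$ supported below $\nu$ with $(Gy^e+Ve)_a<0$ for all $a\in\mathcal A_\nu$.*

**Proof** Let $\delta\in\Lambda_\nu$ be nonnegative with $|\delta|_1=1$, and let $w$ be small and supported at $\nu$, with $v\ge0$. Sum (4.5) with weights $\delta$. Since $\delta^\top G\bar y(w)=0$, relations (4.2) and (4.3) give

$$\delta^\top(Uu+Vv)\le-\kappa|v|_1+C|w|^2.$$

Letting $w\to0$ along rays shows that $\delta^\top Uu=0$ and $\delta^\top Ve\le-\kappa$. Every element of $\Lambda_\nu$ is a difference of nonnegative elements, because $\lambda^\nu$ is positive on $\mathcal A_\nu$. This proves (a).

If (b) failed, we could separate $Ve+R_\nu$ from the open negative orthant of $\mathbb R^{\mathcal A_\nu}$. This would give a nonzero nonnegative $\delta\in\Lambda_\nu$ with $\delta^\top Ve\ge0$, a contradiction. □

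The next lemma is our second use of genericity. It will let us move second-order slack from one constraint to another.

**Lemma 5** *After removing a further null set of perturbations $p$, the function $\theta$ is differentiable at $p$, and $\Lambda_\nu$ is spanned by $\lambda^\nu$ for every movable node $\nu$.*

**Proof** See Appendix B. □

We call $p\in\mathcal O$ *generic* if it avoids the null sets of Lemmas 3 and 5.

Let $H_a(y,u)$ be the quadratic term in the Taylor expansion of $\phi_a$ at the origin, restricted to $v=0$. It depends on $y$ only through $A_ay$. Put $H:=\sum_a\lambda_aH_a$. By (4.3),

$$H(y,u)\ge-C|u|^2.\tag{4.6}$$

The following lemma assembles a causal linear response from conditions on subtrees, in the spirit of the distance formula of Arveson [1975].

**Lemma 6** *There is a matrix $K$ with $GK+U=0$ such that $u\mapsto H(Ku,u)$ is negative definite, and $Ku$ is supported below $\nu$ whenever $u$ is.*

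**Proof** For a non-root node $\nu$, let $E_\nu$ be the space of all $(y,u)$ supported below $\nu$ with $Gy+Uu=0$. Let $m_\nu$ be the number of $u$-coordinates below $\nu$. We first show that $H$ is negative definite on some $m_\nu$-dimensional subspace of $E_\nu$.

Fix $u\neq0$ supported below $\nu$, and put $y^\epsilon:=\bar y(\epsilon u,0)$ for small $\epsilon>0$. Since $\lambda^\top G=0$ and $\lambda^\top U=0$, summing (4.5) with weights $\lambda$ gives

$$\sum_a\lambda_a\rho_a\bigl(A_ay^\epsilon,(\epsilon u,0)\bigr)\le-c\,\epsilon^2|u|^2.\tag{4.7}$$

By (4.3), $A_ay^\epsilon=O(\epsilon)$ for all $a$. By (4.2), (4.3) and (4.5), each component of $Gy^\epsilon+\epsilon Uu$ is at most $C\epsilon^2$. The $\lambda$-weighted sum of these components is zero, so all of them are $O(\epsilon^2)$.

The images of $y^\epsilon/\epsilon$ under the linear map $y\mapsto(Gy,(A_ay)_a)$ are therefore bounded. They lie in the image of the vectors supported below $\nu$, which is a closed subspace. Any limit point is thus the image of some such $y$. This $y$ satisfies $(y,u)\in E_\nu$, and dividing (4.7) by $\epsilon^2$ shows that $H(y,u)<0$.

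By (4.6), the convex quadratic $H(\cdot,u)$ is bounded below on $\{y:(y,u)\in E_\nu\}$, so it attains its minimum there. The optimality conditions are linear in $(y,u)$, and a minimizer can be chosen linearly in $u$. Its graph is the desired subspace.

Next, starting from the leaves, we construct negative definite subspaces $Z_\nu\subseteq E_\nu$ of dimension $m_\nu$ such that $Z_\nu$ contains $Z_{\nu'}$ for every child $\nu'$ of $\nu$. No path meets the subtrees of two different children. The sum of the $Z_{\nu'}$ is therefore $H$-orthogonal, and hence negative definite. All maximal negative definite subspaces of a quadratic form have the same dimension, so this sum extends to a subspace $Z_\nu$ as required.

By (4.6), $Z_\nu$ meets $\{u=0\}$ only at the origin. It is thus the graph of a linear map defined on all $u$ supported below $\nu$. The sum of the $Z_\nu$ over the children of the root is the graph of the required $K$. □

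**Lemma 7** *For generic $p$, there are $C^2$ functions $\hat x_t$, defined near the nodes of depth $t$ and equal to $\bar x_t$ at these nodes, such that $F_i(\hat x(\xi),\xi)\le-c\,\omega(\xi)$ for all $i$ and all $\xi\in\Xi$ near $S$.*

**Proof** By the support property of $K$, the form $H_a(Ku,u)$ depends only on $u_{[\ell]}$. For small $\eta>0$, the form

$$H(Ku,u)+\eta\sum_a\lambda_a|u_{[\ell]}|^2$$

is negative definite, and each of its monomials involves nodes on a common path.

Complete squares one coordinate at a time, deepest nodes first. Each square involves only one node and its ancestors, so removing it preserves the path structure. This is the usual chordal decomposition, see Agler et al. [1988]. Assign each square to a pair $a$ whose path contains its variables. We obtain quadratic forms $H_a'(u_{[\ell]})$ with

$$H_a'\le-\eta|u_{[\ell]}|^2,\qquad\sum_a\lambda_aH_a'=H(Ku,u).$$

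Let $\pi(u)$ be a quadratic monomial whose two variables lie on a common path. Let $\nu$ be the deeper of their nodes, which is movable. The coefficients of $\pi$ in the forms $H_a'-H_a(Ku,u)$ make up a vector in $\mathbb R^{\mathcal A_\nu}$ that is orthogonal to $\lambda^\nu$. By Lemma 5, this vector equals $Gy^\pi$ for some $y^\pi$ supported below $\nu$. Define

$$\hat y(w):=Ku+\sum_\pi\pi(u)\,y^\pi+\sum_e(e^\top v)\,y^e,$$

where the vectors $y^e$ come from Lemma 4(b). The component $\hat y_\nu$ depends only on the coordinates of $\nu$ and its ancestors. Hence $\hat x_t:=\bar x_t(\nu)+\hat y_\nu$ is a $C^2$ function of $\xi^t$ near $\nu$.

The function $\phi_a(\hat y(w),w)$ depends only on $w_{[\ell]}$ and vanishes at the origin. There, its gradient in $u$ is zero, its quadratic term in $u$ is $H'_a$, and its derivatives in $v_{[\ell]}$ are negative. By (4.4), it is at most $-c\,\omega(\ell(w))$ for small $w$ with $v\ge0$. For pairs outside $\mathcal A$, the claim follows from Lemma 3 by continuity. □

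### 4.3 Finite convergence of the decision rule approximation

We extend the local rule stage by stage, using partitions of unity as in Michael [1956].

**Lemma 8** *For generic $p$, there is a sharp rule of class $C^2$.*

**Proof** Let $W_T:=\{(x,\xi)\in\mathbb R^n\times\Xi:F_i(x,\xi)<0\ \forall i\}$, and define recursively

$$
\begin{aligned}
W_t'&:=\{(x^{t-1},\xi^t):\ (x^t,\xi^t)\in W_t\text{ for some }x_t\},\\
W_{t-1}&:=\{(x^{t-1},\xi^{t-1}):\ (x^{t-1},\xi^t)\in W_t'\text{ for all }\xi_t\in\Xi_t\}.
\end{aligned}
$$

These sets are relatively open, since each $\Xi_t$ is compact. Their sections for a fixed history are convex. Because $\bar x$ is sharp,

$$(\bar x^t(\xi^t),\xi^t)\in W_t\quad\text{whenever }\xi^t\in\Xi^t\text{ is not a node}.\tag{4.8}$$

We claim that, for each node $\nu$ of depth $t\geq1$,

$$(\hat x^t(\xi^t),\xi^t)\in W_t\quad\text{for all }\xi^t\in\Xi^t\setminus\{\nu\}\text{ near }\nu.\tag{4.9}$$

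For $t=T$ this follows from Lemma 7. Let $t<T$ and $z\in\Xi_{t+1}$. Then $(\hat x^t(\xi^t),\xi^{t+1})\in W_{t+1}'$ for all $\xi^{t+1}\in\Xi^{t+1}$ near $(\nu,z)$ with $\xi^t\ne\nu$. If $(\nu,z)$ is a node, this holds by backward induction. Otherwise it follows from (4.8), the identity $\hat x^t(\nu)=\bar x^t(\nu)$ and openness. Compactness of $\Xi_{t+1}$ now gives (4.9).

Set $x_0:=\bar x_0$. We construct $C^2$ functions $x_t$ such that $x^t=\hat x^t$ near the nodes of depth $t$, and $(x^t(\xi^t),\xi^t)\in W_t$ whenever $\xi^t\in\Xi^t$ is not a node. Suppose this has been done up to stage $t-1$.

If $\xi^t$ is not a node, then $(x^{t-1}(\xi^{t-1}),\xi^t)\in W_t'$. This follows from (4.8) if $\xi^{t-1}$ is a node, and from the induction hypothesis otherwise. By openness, some constant decision $x_t$ ensures membership in $W_t$ on a ball around $\xi^t$ whose closure contains no node. Around the nodes, choose small balls with disjoint closures on which $x^{t-1}=\hat x^{t-1}$ and (4.9) holds, and use $\hat x_t$ there.

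Take a finite subcover of $\Xi^t$ and combine these choices by a smooth partition of unity. Convexity of the sections of $W_t$ completes the induction.

The resulting rule satisfies $F_i<0$ on $\Xi\setminus S$ and $F_i\le-c\,\omega$ near $S$. By compactness it is sharp. □

**Theorem 1 (Finite convergence)** *Assume (A1)–(A4) and (C). For every generic $p$, and hence for almost every $p\in\mathcal O$, there is $d_0$ such that $\mathcal V^{d_0}$ contains a sharp rule. In particular,*

$$\min\mathcal{RB}_d(p)=\theta(p)\qquad\text{for all }d\ge d_0.$$

*The exceptional null set does not depend on the basis.*

**Proof** Let $x$ be the rule from Lemma 8. Let $\mathcal J_t$ map a $C^2$ function of $\xi^t$ to its values and gradients at the nodes of depth $t$. By (C), the image of $\bigcup_d\mathcal V_t^d$ under $\mathcal J_t$ is a dense subspace of a finite-dimensional space. Hence $\mathcal J_t$ is surjective on some $\mathcal V_t^{d}$, and we fix a linear right inverse.

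Let $\eta>0$. Approximate each component of $x_t$ as in (C), and use the right inverse to remove the errors in the values and gradients at the nodes. For some $d_0$, this gives $x'\in\mathcal V^{d_0}$ such that $x_t'-x_t$ has zero value and gradient at the nodes, and second derivative of norm at most $\eta$ on $\Xi^t$. Taylor's theorem on the convex set $\Xi^t$ yields

$$|x_t'(\xi^t)-x_t(\xi^t)|\le\eta\operatorname{dist}(\xi,S)^2\le\eta\,\omega(\xi)\qquad\forall\xi\in\Xi.$$

The $F_i$ are Lipschitz on bounded sets, so $F_i(x'(\xi),\xi)\le(C\eta-\kappa)\,\omega(\xi)$. For small $\eta$ the rule $x'$ is sharp, and therefore optimal. □

**Remark 2 (Certifying exactness)** For $d\ge d_0$, every rule in the relative interior of the optimal set of $\mathcal{RB}_d(p)$ is a convex combination of optimal rules that puts positive weight on $x'$. It is therefore sharp, and its binding scenarios are exactly $S$. By (4.1), the finite convex program on these scenarios has value $\theta(p)$. Lower bounds built from binding scenarios, as proposed by Hadjiyiannis et al. [2011], are thus generically tight for such rules.

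## 5 Complexity analysis

### 5.1 Degree of the decision rules

For polynomial data, Theorem 1 can be made quantitative. The smoothing step below adapts the mollification argument of Vayanos et al. [2010].

**Theorem 2 (Degree under random perturbations)** *Assume (A1)–(A4), and let all $f_i$ and $g_{t,j}$ be polynomials. Let $\mathcal V_t^d$ consist of the polynomials of degree at most $d$, and let $B\subseteq\mathcal O$ be a closed ball of positive radius centered at $0$.*

*(a) There is a nonzero polynomial $\Delta$ on $\mathcal P$ such that $\min\mathcal{RB}_d(p)=\theta(p)$ whenever $p\in B$ and $d\,|\Delta(p)|\ge1$.*

*(b) There are $C,\alpha>0$, independent of $d$ and $\sigma$, such that if $p$ is uniformly distributed on a ball of radius $\sigma$ contained in $B$, then*

$$\operatorname{Prob}\bigl(\inf\mathcal{RB}_d(p)>\theta(p)\bigr)\le C\sigma^{-1}d^{-\alpha}.$$

**Proof** Put $M:=(n+1)^T$. Call $\Gamma\ge1$ *admissible* for $p\in B$ if there exist

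- a nonempty set $S\subseteq\Xi$ of at most $M$ points whose distinct nodes of equal depth are at least $3/\Gamma$ apart,
- a quadratic map $\pi_\nu$ with coefficients bounded by $\Gamma$ for each non-root node $\nu$, and
- a rule $\tilde x$ that equals $\pi_\nu$ within distance $1/\Gamma$ of each such node and satisfies $F_i(\tilde x(\xi),\xi)\le-\operatorname{dist}(\xi,S)^2/\Gamma$ on $\Xi$ for all $i$.

Admissibility is preserved when $\Gamma$ increases. For generic $p$, some $\Gamma$ is admissible. Indeed, replacing the rule of Lemma 8 near each node by its second-order Taylor polynomial changes it by only $o(\operatorname{dist}(\xi,S)^2)$.

The existence of a rule is expressed by the quantifiers $\exists x_0\,\forall\xi_1\,\exists x_1\cdots\forall\xi_T\,\exists x_T$. By the Tarski–Seidenberg theorem, the function $\theta$ and the set of admissible pairs $(p,\Gamma)$ are semialgebraic. By semialgebraic choice, $\tilde x$ can be taken semialgebraic and hence measurable. See van den Dries [1998] for both facts.

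We now show that an admissible $\Gamma$ yields an optimal rule of degree at most $C\Gamma^{2M+13}$. All constants are uniform over $p\in B$.

Let $\varphi$ be a product of smooth probability densities supported in the sets $\Xi_t$. Extend each $\tilde x_t$ by zero outside $\Xi^t$, and for $0<h<1$ set

$$x^h(\xi):=\int\tilde x\bigl((1-h)\xi+hz\bigr)\varphi(z)\,dz.$$

This rule is non-anticipative and smooth, and its derivatives of order $j$ are $O(h^{-j})$. Jensen's inequality and Lipschitz continuity give

$$F_i(x^h(\xi),\xi)\le-\operatorname{dist}(\xi,S)^2/\Gamma+Ch\qquad\forall\xi\in\Xi.$$

Take $h=c\,\Gamma^{-4}$ with $c$ small. Then $|x_t^h-\pi_\nu|\le C\Gamma h$ at points of $\Xi^t$ within distance $1/(2\Gamma)$ of $\nu$. Let $\zeta_\nu$ be a rescaled smooth cutoff that vanishes beyond this distance and equals one within distance $1/(4\Gamma)$. Summing over the nodes of depth $t$, define

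$$x_t:=x_t^h+\sum_\nu\zeta_\nu(\pi_\nu-x_t^h).$$

If $\operatorname{dist}(\xi,S)\le1/(4\Gamma)$, then $x(\xi)=\tilde x(\xi)$. Otherwise the error $C\Gamma h$ is at most $\operatorname{dist}(\xi,S)^2/(2\Gamma)$. In both cases,

$$F_i(x(\xi),\xi)\le-\operatorname{dist}(\xi,S)^2/(2\Gamma).\tag{5.1}$$

The $C^3$ norm of $x$ on a fixed neighborhood of $\Xi$ is at most $C\Gamma^{12}$. By the simultaneous form of Jackson's theorem (Bagby et al. [2002]), polynomials of degree $d$ approximate each $x_t$ in $C^2(\Xi^t)$ with error at most $C\Gamma^{12}/d$.

Correct the values and gradients at the nodes by affine multiples of the polynomials

$$\prod_{\nu'\ne\nu}\frac{|\xi^t-\nu'|^2}{|\nu-\nu'|^2},$$

where $\nu$ and $\nu'$ are nodes of depth $t$. The corrections have degree less than $2M$ and increase the $C^2$ error by a factor of at most $C\Gamma^{2M}$. The resulting rule differs from $x$ by at most $C\Gamma^{2M+12}d^{-1}\operatorname{dist}(\xi,S)^2$. By (5.1), it is optimal once $d\ge C\Gamma^{2M+13}$.

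Let $\Gamma(p)$ be one plus the infimum of the admissible values. This semialgebraic function is defined on $B$ outside a null semialgebraic set, which lies in the zero set of a nonzero polynomial $\Delta_0$. Its graph lies in the zero set of a polynomial $\sum_{j=0}^mc_j(p)\Gamma^j$ with $c_m\not\equiv0$. Cauchy's root bound gives $\Gamma(p)\le C/|c_m(p)|$ wherever $\Delta_0(p)c_m(p)\neq0$. Thus (a) holds for a sufficiently small positive multiple $\Delta$ of $\Delta_0c_m^{2M+13}$.

For (b), we may assume that $\Delta$ has degree $r\ge1$. Choose a direction in which its leading homogeneous part is nonzero. On each line in this direction, factoring $\Delta$ shows that $\{|\Delta|<1/d\}$ has length at most $Cd^{-1/r}$. Fubini's theorem gives the claim with $\alpha=1/r$. □

### 5.2 Number of samples

Fix a generic $p$, and let $d\ge d_0$ with $d_0$ as in the proof of Theorem 1. Then $\inf\mathcal{SB}_{d,N}(p)\le\theta(p)$ for every sample. The violation guarantees of Campi and Garatti [2008] therefore come with no loss of optimality and with a basis that stays fixed as $N$ grows.

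General upper bounds on the error of a sampled optimal value are given by Mohajerin Esfahani et al. [2015]. The worst-case tree yields matching upper and lower bounds.

**Theorem 3 (Rate of the sampling approximation)** *Assume (A1)–(A4) and (C), let $p$ be generic, and let $d\ge d_0$. Suppose that $\mathbb P$ has a density on $\Xi$ that lies between two positive constants. Let $s$ be the largest number of constraints $g_{t,j}$ that bind at a leaf of the worst-case tree. For every $\beta\in(0,1)$ there are $c,C>0$ such that, for all large $N$, with probability at least $1-\beta$,*

$$c\,N^{-2/(k+s)}\le\theta(p)-\inf\mathcal{SB}_{d,N}(p)\le C\,N^{-2/(k+s)}.$$

**Proof** If $s_\ell$ constraints bind at $\ell$, then by (4.4) the cap $\{\xi\in\Xi:\omega_\ell(\xi)\le\eta\}$ has probability of order $\eta^{(k+s_\ell)/2}$. The same holds for its intersection with each orthant of $u_{[\ell]}$.

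*Upper bound.* Take $\eta=CN^{-2/(k+s)}$ with $C$ large. With probability at least $1-\beta/4$, each of these finitely many intersections contains a sample.

Next, choose finitely many points of $\Xi$ whose values determine a rule in $\mathcal V^d$. They do so uniformly under small displacements, and with probability tending to one there is a sample close to each of them. Feasible decisions are bounded, so all rules feasible in $\mathcal{SB}_{d,N}(p)$ then have uniformly bounded $C^2$ norm.

Let $x$ be such a rule, with sampled objective value $\vartheta$. The functions

$$\psi_i(\xi):=F_i(x(\xi),\xi)+(\theta(p)-\vartheta)\mathbb 1[i=0]$$

are nonpositive at the samples. Points chosen from all orthants contain the origin in their convex hull. Averaging the Taylor expansions of $\psi_i$ about $\ell$ with the corresponding weights cancels the linear term in $u$ and gives $\psi_i(\ell)\le C\eta$. By (4.1),

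$$\theta(p)-\vartheta\le\sum_a\lambda_a\psi_i(\ell)\le C\eta.$$

*Lower bound.* Let $\ell^*$ be a leaf with $s_{\ell^*}=s$. By Lemma 2, there is $q\in\mathcal P$ with $q_i(\ell)=1$ for all $i$ and all $\ell\ne\ell^*$, and with $\mu(q)<0$. Since $\nabla\theta(p)=\mu$, we have $\theta(p+\epsilon q)<\theta(p)$ for some small $\epsilon>0$.

Choose $x'\in\mathcal V^d$ that agrees at the nodes with an optimal rule of $\mathcal R(p+\epsilon q)$. Then $F_i(x'(\xi),\xi)\le-\epsilon/2$ for all $i$ near each leaf other than $\ell^*$. Let $x\in\mathcal V^d$ be sharp. By convexity, the rule $(1-\eta)x+\eta x'$ satisfies

$$F_i\le-(1-\eta)\kappa\,\omega(\xi)+\eta F_i(x'(\xi),\xi).$$

For small $\eta$, the right-hand side is at most $-c\eta$ outside a cap $\{\omega_{\ell^*}\le C\eta\}$. If $\eta$ is a sufficiently small multiple of $N^{-2/(k+s)}$, this cap contains no sample with probability at least $1-\beta/2$. In that case $\inf\mathcal{SB}_{d,N}(p)\le\theta(p)-c\eta$. □

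## 6 Examples

The following examples have $T=1$ and satisfy (A1) and (A2). Problem $\mathcal{RB}_d(p)$ attains its infimum whenever it is feasible, because its feasible rules form a compact set. To rule out exactness, it therefore suffices to show that $\mathcal V^d$ contains no optimal rule.

**Example 1 (The perturbation is needed)** Minimize the worst case of $(x-e^\xi)^2$ over $\Xi=[-1,1]$ subject to $-3\le x\le3$. Assumptions (A1)–(A4) hold, but no polynomial rule is optimal. Both optimal values are continuous at $p=0$, so for each $d$ the gap stays positive on a neighborhood of $0$. Hence $d_0$ cannot be bounded uniformly over generic $p$.

**Example 2 (Random recourse without curvature)** Let $\Xi=[-1,1]$. Take a static decision $b$, adaptive decisions $x$ and $x'$, the objective $x+2\xi x'$, and the constraints

$$\xi-b-x\le0,\qquad b-\xi-x\le0,\qquad \pm x'-1\le0,\qquad x-3\le0.$$

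Only (A3) fails, because of the term $2\xi x'$. For small $p$, the least feasible value of $x$ is

$$m(\xi,b):=\max\{\xi-b+p_1(\xi),\ b-\xi+p_2(\xi)\}.$$

The function $m+p_0$ is $\tfrac32$-Lipschitz in $\xi$, and the best choice of $x'$ contributes at most $-\tfrac32|\xi|$. The worst case is therefore $\xi=0$, and the unique optimal $b$ makes the two branches of $m(0,b)$ equal.

Every optimal rule has $x\ge m$ with equality at $0$, where the branches have slopes close to $1$ and $-1$. It cannot be differentiable there. Thus no smooth basis is exact for any $p$ in a neighborhood of $0$.

**Example 3 (A non-simple vertex)** Let $\Xi=\{z\in\mathbb R^3:|z_1|+|z_2|\le\tfrac34z_3,\ z_3\le1\}$. Take a static decision $b\in[-1,1]^3$, an adaptive decision $x$, the objective $b_3$, and the constraints

$$\pm(z_1+b_1)-x\le0,\qquad\pm(z_2+b_2)-(z_3+b_3)+x\le0.$$

Only (A4) fails, because four facets meet at the apex.

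Let $p$ be small. The four constraints involve independent linear forms in $(b,x)$. After translating $(b,x)$, we may thus assume that their perturbations vanish at the apex and are at most $z_3/16$ in absolute value on $\Xi$.

Adding the constraints at the apex gives $b_3\ge0$, with equality only if $b=0$ and $x(0)=0$. The rule $x=|z_1|+z_3/16$ shows that $b=0$ is feasible.

Suppose an optimal rule is differentiable at the apex. The first two constraints along the rays $(\pm\tfrac34,0,1)$ give $\partial x/\partial z_3\ge\tfrac{11}{16}$. The last two along the rays $(0,\pm\tfrac34,1)$ give $\partial x/\partial z_3\le\tfrac5{16}$. This is a contradiction, so exactness again fails for all small $p$. The link between non-simple polyhedra and the absence of locally linear recourse was identified, for two-stage sample robust optimization, by Dai and Ho [2026].

## Appendix

### A Proof of Lemma 1

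For finite $S\subseteq\Xi$, let $\theta_S\le\theta(p)$ be the optimal value of $\mathcal R(p)$ with $\Xi$ replaced by $S$. In epigraph form, this is a finite convex program with one decision per node. It is solvable and strictly feasible.

The rules with values in a sufficiently large product of balls form a compact set under pointwise convergence, by Tychonoff's theorem. For each $\xi$, those that are feasible at $\xi$ with cost at most $\sup_S\theta_S$ form a closed subset. These subsets have the finite intersection property. Hence $\sup_S\theta_S=\theta(p)$, and an optimal rule exists.

Fix $S$ and an optimal solution of its program. Choose a Karush–Kuhn–Tucker multiplier $\lambda$ with minimal support, and delete the leaves that carry no weight. The objective weights sum to one, and convexity gives

$$\sum_a\lambda_a(f_i+p_i)(x(\ell),\ell)\ge\theta_S\qquad\forall x\in\mathcal N.\tag{A.1}$$

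In particular, the deletion does not change $\theta_S$.

For each child $\nu'$ of a node $\nu$, let $\gamma_{\nu'}$ be the $\lambda$-weighted sum of the gradients of the constraints whose leaves are below $\nu'$. By stationarity, its components below $\nu'$ vanish. It is therefore supported on the epigraph variable and the decisions on the path to $\nu$, which make up at most $n+1$ coordinates.

If $\nu$ had more than $n+1$ children, there would be a nontrivial relation $\sum_{\nu'} b_{\nu'}\gamma_{\nu'}=0$. Multiply the weights below each $\nu'$ by $1+\tau b_{\nu'}$, with $\tau$ chosen so that the smallest factor is zero. This gives a multiplier with smaller support, a contradiction.

There are thus sets $S_j$ of at most $(n+1)^T$ points with $\theta_{S_j}\to\theta(p)$. List their points with repetitions. Pass to a subsequence along which the points converge and the pattern of coinciding histories is constant, and let $S$ be the limit set.

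For $\eta>0$, some rule on $S$ satisfies all constraints strictly and has cost below $\theta_S+\eta$. Use its decisions for the corresponding scenarios of $S_j$. This is non-anticipative, because histories that coincide in $S_j$ also coincide in $S$. By continuity, $\theta_{S_j}\le\theta_S+\eta$ for large $j$. Hence $\theta_S=\theta(p)$.

Applying the minimal support argument to this $S$ yields a worst-case tree, and (A.1) becomes (4.1). □

### B Proof of Lemma 5

**The null set.** Fix the shape of a tree with at most $n+1$ children per node, and a set $\mathcal A$ in which every leaf occurs. The functional $\mu\in\mathcal P^*$ depends smoothly on the positive weights and on the last blocks of the nodes, which we let vary freely with siblings kept distinct. Its derivative in a direction $(\dot\lambda,\dot\ell)$ is

$$q\mapsto\sum_a\bigl(\dot\lambda_aq_i(\ell)+\lambda_a\nabla q_i(\ell)^\top\dot\ell\,\bigr).\tag{B.1}$$

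By Lemma 2, this vanishes only for the zero direction. The parameter set is therefore covered by countably many open sets on which the map is an embedding. Over all shapes, their images form a countable family of submanifolds $\mathcal M\subseteq\mathcal P^*$.

By Alexandrov's theorem (Rockafellar and Wets [1998], Theorems 13.2 and 13.51), almost every $p\in\mathcal O$ has the following properties. The function $\theta$ is differentiable at $p$. The map $\nabla\theta$ is differentiable at $p$ relative to its domain, with derivative $\nabla^2\theta(p)$. Finally, $\theta$ has the corresponding second-order expansion at $p$.

By Lebesgue's density theorem, we may also assume that $p$ is a density point of each of the countably many sets $\{p':\nabla\theta(p')\in\mathcal M\}$ that contain it. Every direction at $p$ is then a limit of directions to points of such a set. Consequently, the range of $\nabla^2\theta(p)$ lies in the tangent space of $\mathcal M$.

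For a worst-case tree at $p$, we have $\mu=\nabla\theta(p)$. We conclude that

$$\langle\nabla^2\theta(p)q,q\rangle=0\quad\text{whenever all functionals (B.1) vanish at }q.\tag{B.2}$$

**Splitting a node.** Suppose that $\nu$ is movable, has depth $t$, and that $\delta\in\Lambda_\nu$ is not a multiple of $\lambda^\nu$. Replacing $\delta$ by $(\lambda^\nu+\eta\delta)/2$ for small $\eta>0$, we may assume that $0\le\delta\le\lambda^\nu$. Let $e$ be a coordinate vector of $u_\nu$, and put $w_\tau:=(\tau e,0)$.

For small $q\in\mathcal P$, take an optimal rule of $\mathcal R(p+q)$. Let $y^\tau$ be the difference between its decisions on the tree displaced by $w_\tau$ and the decisions of $\bar x$ on the original tree. These vectors are uniformly bounded. Since $y^\tau-y^0$ is supported below $\nu$, we have $\delta^\top Gy^\tau=\delta^\top Gy^0$. By (4.2), (4.3) and Lemma 4(a),

$$\sum_a(\lambda_a-\delta_a)\phi_a(y^0,0)+\sum_a\delta_a\phi_a(y^\tau,w_\tau)\ \ge\ \lambda^\top Gy^0+\tau\,\delta^\top Ue-C\tau^2\ =\ -C\tau^2.$$

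The rule satisfies $F_i+q_i\le(\theta(p+q)-\theta(p))\mathbb 1[i=0]$ on $\Xi$. Therefore

$$\theta(p+q)-\theta(p)\ge\mu(q)+\sum_a\delta_a\bigl(q_i(\ell(w_\tau))-q_i(\ell)\bigr)-C\tau^2.\tag{B.3}$$

All leaves below $\nu$ have the same velocity $z\ne0$ at $\tau=0$, and $z$ is supported on block $t$. Choose $b\in\mathbb R^{\mathcal A_\nu}$ with $\lambda^\top b=0$ and $\delta^\top b=|z|^{-2}$. By Lemma 2, there is $q\in\mathcal P$ with $q_i(\ell)=0$ and $\nabla q_i(\ell)=b_az$ for all $a\in\mathcal A$.

In any variation of the tree, the leaves below $\nu$ share the $t$-th block of $\dot\ell$. Since $\lambda^\top b=0$, all functionals (B.1) vanish at $q$. Also $\mu(q)=0$, so (B.2) gives

$$\theta(p+\epsilon q)=\theta(p)+o(\epsilon^2).$$

On the other hand, (B.3) applied to $\epsilon q$ gives $\theta(p+\epsilon q)-\theta(p)\ge\epsilon\tau-C\tau^2$ for all small $\epsilon,\tau>0$. Choosing $\tau=\epsilon/(2C)$ yields the lower bound $\epsilon^2/(4C)$, a contradiction. □
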